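# How Many Spins Are Needed for Correlated Equilibria on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlated equilibria of a two-player Snowdrift game can be generated by an Ising model in which each player sees one spin. We determine how far this description extends to networks. Each player has two actions and a payoff that depends on her neighbors, the couplings follow the links, and each player privately sees $k$ spins, to which she may respond freely. For a Snowdrift game with efficient mutual cooperation, played on a ring with an even number $n$ of players, we find a threshold at $k=\log_2 n$. Well below it, no choice of couplings and temperature is asymptotically better than one spin per player, which falls short of the best correlated equilibrium. Well above it, a device at positive temperature approaches that equilibrium payoff. We then treat all 2-connected networks of bounded degree. With zero-temperature limits allowed, the number of spins per player needed to reproduce every correlated equilibrium payoff of every such game is of order $\log L$, where $L$ is the length of the longest ring of subnetworks joined at single players. A constant number therefore suffices on 3-connected networks of bounded degree. If one player disconnects the network, no number suffices.

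---

*Introduction –* Private signals from a correlation device can lead players to payoffs that independent decisions do not reach [1]. Correia and Stoof [2] determined the equilibrium responses to a symmetric binary device in the Snowdrift game, and showed that both the device and the resulting play are described by an Ising model. They left open how well such a description captures the non-local effects that appear on a network. Ising models for rings and for three-player networks were subsequently studied in Ref. [3]. The closest general result is that of Kakade, Kearns, Langford and Ortiz [4]: the payoffs of any correlated equilibrium of a network game can be reproduced by a Gibbs distribution with one many-body term for each neighborhood. Many-body terms can be reduced to pair couplings by adding auxiliary spins [5,6]. In a game, however, a player who sees these spins may learn enough to want to deviate. Related privacy requirements have been studied for communication protocols on 2-connected networks [7,8], but we know of no earlier bound on the size of an Ising device. Here we find this size, up to a constant factor, for all networks of bounded degree.

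We consider a connected simple graph $G$ with $n\ge3$ players and degrees at most $\Delta$. Player $i$ cooperates ($C$, or $a_i=1$) or defects ($D$, or $a_i=0$). The game is *local* if her payoff depends only on the actions in the set $N[i]$ formed by herself and her neighbors. She privately sees $k$ spins, written $x_i\in\{0,1\}^k$, drawn from

$$p(x)=\frac{e^{-\beta H(x)}}{Z}. \tag{1}$$

Here $H$ is any real polynomial of degree at most two in which two spins are coupled only if they belong to the same player or to neighbors. We call such a distribution a *thermal device*. An *Ising device* is a thermal device or a limit of thermal devices, which includes zero temperature. The players randomize independently, player $i$ cooperating with a response probability $f_i(x_i)$. As in Ref. [2], a *response equilibrium* is a Nash equilibrium in these probabilities.

The obstacle is already visible in the Snowdrift game. The row player receives

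| | $C$ | $D$ |
|---|---|---|
| $C$ | $1$ | $s$ |
| $D$ | $t$ | $0$ |

with $0<s<1<t<2$. We assume $s+t<2$, so that mutual cooperation is the efficient outcome. We place an even number $n\ge4$ of players on a ring, and let each play against her two neighbors jointly: they count as $C$ only if both cooperate. This describes a driver who can cross safely only if the traffic on both sides stops. Cooperation is a best response when the probability that both neighbors cooperate is at most $\theta=s/(s+t-1)$.

Let $U(n,k)$ be the supremum of the average payoff per player over all thermal devices with $k$ spins per player and all their response equilibria. Define

$$w(m)=t-\frac{t(1-\theta)}{2-m},\qquad U_{\rm corr}=w(\theta),\qquad U_1=\max\Big\{\frac{s+t}{2},\,w(\sqrt\theta)\Big\}. \tag{2}$$

Our first result, proved in Appendices A and B, is the following.

**Result 1.** *In this ring game, the best average payoff of a correlated equilibrium is $U_{\rm corr}>U_1$, and $U(n,1)\to U_1$ as $n\to\infty$. Moreover,*

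$$U(n,k)\le U_1+t\sqrt{\frac{2^k}{8\theta n}}\qquad\text{for all }k, \tag{3}$$

$$U_{\rm corr}-\frac{n}{2^k}\le U(n,k)\le U_{\rm corr}\qquad\text{if }2^k\ge2n. \tag{4}$$

Thus $U(n,k)\to U_1$ when $k-\log_2n\to-\infty$, and $U(n,k)\to U_{\rm corr}$ when $k-\log_2n\to+\infty$. For $s=0.5$ and $t=1.2$, one of the examples of Ref. [2], these limits are $0.903$ and $0.933$.

The intuition is that the best correlated equilibrium mixes universal cooperation with alternating play, and a cooperator must not know which of the two was chosen. Her neighbors must then remain correlated given her own spins. This correlation has to travel around the ring, and it has to do so for all players at once.

To extend this to other networks, we call *necklace* a division of the links of $G$ into $\ell\ge3$ connected subgraphs $B_1,\dots,B_\ell$, the beads, with distinct vertices $v_1,\dots,v_\ell$, the joints. We require that $B_{j-1}$ and $B_j$ share exactly the vertex $v_j$, with indices modulo $\ell$, and that all other pairs of beads be disjoint. Let $L(G)$ be the largest number of beads in a necklace, with $L(G)=2$ if there is none. A ring has $L=n$, and a 3-connected network has $L=2$.

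Let $\kappa(G)$ be the least $k\ge1$ with the following property. For every local game on $G$ and each of its correlated equilibria, some Ising device with $k$ spins per player has a response equilibrium that gives every player the same expected payoff. The device may depend on the game and on the equilibrium.

**Result 2.** *If $G$ has a cut vertex, then $\kappa(G)=\infty$. If $G$ is 2-connected with degrees at most $\Delta$, then*

$$\log_2L(G)-4\;\le\;\kappa(G)\;\le\;K_\Delta\log_2L(G), \tag{5}$$

*where $K_\Delta$ depends only on $\Delta$.*

Both impossibility statements persist if payoffs need only be matched within $1/20$ and deviations may gain up to $1/20$, for games with payoffs in $[-2,2]$. Conversely, by continuity, thermal devices with the number of spins given by the upper bound meet any positive tolerance.

The lower bound follows in Appendix A from a comparison of two replicas of the device. For the upper bound, Appendix C encrypts the local information with a key that can be read from any two neighbors together, but not from one player alone. The pair couplings must force this key to be the same throughout the network. Appendices D and E show how to do so with a number of spins that depends on $L$ rather than on $n$.

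*Discussion –* The Ising description of Ref. [2] extends to all local games on a family of networks of bounded degree, with a bounded number of spins per player, exactly when the networks are 2-connected and have no long necklaces. It extends to periodic square lattices of every size, but not to rings, even for one fixed Snowdrift game. The obstruction requires payoffs that depend jointly on several neighbors. If payoffs are sums over links, the maximum-entropy argument of Appendix C, applied to the marginals on links, shows that one spin per player suffices. The obstruction also relies on the couplings following the links and on every spin being seen by its owner. We have not optimized $K_\Delta$. It remains open whether $\kappa(G)=\log_2L(G)+O_\Delta(1)$, and what happens for unbounded degree.

## Appendix A: Lower Bounds from Two Replicas

### 1. Correlations across a necklace

Consider a necklace and an Ising device with $q=2^k$ signals per player. For each $j$, let $F_j^-$ and $F_j^+$ be functions, with values in $[0,1]$, of the signal of one player in $B_{j-1}$ and of one player in $B_j$, respectively. Put $\eta_j={\rm Cov}(F_j^-,F_j^+\mid x_{v_j})$. We claim that

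$$\sum_{j=1}^{\ell}\langle|\eta_j|\rangle^2\le\frac q8 . \tag{A1}$$

The proof uses the exchange of replicas familiar from disagreement percolation [9]. The left side is continuous in $p$, so we may assume that the device is thermal. Then $p$ is a product of one factor for each link.

Draw $x$ and $\tilde x$ independently from $p$, and let $J=\{j:x_{v_j}=\tilde x_{v_j}\}$. Put $Y_j=(F_j^--\tilde F_j^-)(F_j^+-\tilde F_j^+)$, where a tilde means evaluation at $\tilde x$. If the signal $\xi$ has probability $p_j(\xi)$ at $v_j$, then

$$\big\langle Y_j\,\mathbf 1[x_{v_j}=\tilde x_{v_j}=\xi]\big\rangle=2p_j(\xi)^2\eta_j(\xi). \tag{A2}$$

Suppose that $J$ contains $j$ and another index, and let $l$ be the first such index after $j$ in cyclic order. Exchange $x$ and $\tilde x$ on $B_j\cup\dots\cup B_{l-1}$. This arc meets the other beads only at $v_j$ and $v_l$, where the replicas agree. The exchange is therefore an involution that preserves $p(x)p(\tilde x)$, the set $J$ and the signal at $v_j$. It swaps the replicas on $B_j$ and changes nothing on $B_{j-1}$, so it reverses the sign of $Y_j$.

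Hence only the event $J=\{j\}$ contributes to eq. (A2). Since $|Y_j|\le1$, we obtain

$$2\sum_\xi p_j(\xi)^2|\eta_j(\xi)|\le\Pr(J=\{j\}).$$

The Cauchy–Schwarz inequality and $|\eta_j|\le1/4$ give

$$\langle|\eta_j|\rangle^2\le q\sum_\xi p_j(\xi)^2\eta_j(\xi)^2\le\frac q8\Pr(J=\{j\}).$$

The events on the right are disjoint, which proves eq. (A1).

### 2. A game that requires these correlations

Write $S_i=2a_i-1$, and take a player $v$ with two distinct neighbors $v^-$ and $v^+$. Give them the payoffs

$$u_{v^-}=-S_{v^-}S_v,\qquad u_v=S_{v^-}S_v+S_{v^-}S_{v^+},\qquad u_{v^+}=0 .$$

Let $S_{v^-}=S_{v^+}$ be uniformly random, and let $S_v$ be uniform and independent of them. All three players are indifferent, so this is a correlated equilibrium. Its payoffs are $0$, $1$ and $0$.

Suppose that some responses match these payoffs within $\epsilon=1/20$, and that no deviation gains more than $\epsilon$. The payoffs imply $\langle S_{v^-}S_v\rangle\le\epsilon$ and $\langle S_{v^-}S_{v^+}\rangle\ge1-2\epsilon$. Player $v$ could play the sign of $\langle S_{v^-}\mid x_v\rangle$, so this conditional mean has expected absolute value at most $2\epsilon$. With $\eta={\rm Cov}(f_{v^-},f_{v^+}\mid x_v)$, it follows that $1-2\epsilon\le4\langle|\eta|\rangle+2\epsilon$, that is,

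$$\langle|\eta|\rangle\ge1/5. \tag{A3}$$

If $v$ is a cut vertex, choose $v^\pm$ in different components of $G-v$ and give all other players payoff zero. The factorization of $p$ gives $\langle|\eta|\rangle=0$ for every thermal device, and hence for every limit. This contradicts eq. (A3) for every $k$.

Otherwise, suppose that $L\ge3$ and take a necklace with $L$ beads. Place a copy of the game at each joint $v_j$ with $j=3,6,\dots,3\lfloor L/3\rfloor$, choosing $v^-\in B_{j-1}$ and $v^+\in B_j$. These triples are disjoint. All other players receive zero, and we take independent copies of the correlated equilibrium. Eqs. (A1) and (A3) give $2^k\ge8\lfloor L/3\rfloor/25\ge L/16$. This is the lower bound in eq. (5), which is trivial for $L=2$.

## Appendix B: Payoff Analysis for the Snowdrift Ring

### 1. Upper bounds

Fix a response equilibrium of an arbitrary device. Conditionally on $x_i$, let $\alpha_i^\pm$ be the probabilities that players $i\pm1$ cooperate, and let $\gamma_i$ be the probability that both do. Put

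$$m_i=\tfrac12(\alpha_i^-+\alpha_i^+),\qquad\eta_i=\gamma_i-\alpha_i^-\alpha_i^+ .$$

Cooperation pays $s+(1-s)\gamma_i$ and defection pays $t\gamma_i$. The two are equal at $\gamma_i=\theta$, and $C$ is played only if $\gamma_i\le\theta$.

We always have $m_i\ge\gamma_i$. For $\gamma_i\le\theta$ we also have

$$m_i\ge\sqrt{\alpha_i^-\alpha_i^+}\ge\frac{\min\{\alpha_i^-\alpha_i^+,\theta\}}{\sqrt\theta}\ge\frac{\gamma_i-|\eta_i|}{\sqrt\theta}.$$

Thus, whenever $C$ is played, $m_i\ge\bar m\gamma_i/\theta-e_i$ for both choices

$$(\bar m,e_i)=(\theta,0)\qquad\text{and}\qquad(\bar m,e_i)=(\sqrt\theta,|\eta_i|/\sqrt\theta).$$

For either choice, put $W=\max\{(s+t)/2,w(\bar m)\}$ and $\lambda=t-W\in[0,t]$. We add $\lambda(a_i-m_i)$ to the payoff of each player. This leaves the total expected payoff unchanged, because $\sum_i\langle a_i-m_i\rangle=0$.

For $D$, the modified conditional payoff is $t\gamma_i-\lambda m_i\le(t-\lambda)\gamma_i\le W$. For $C$, it is at most

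$$s+(1-s)\gamma_i+\lambda(1-\bar m\gamma_i/\theta)+\lambda e_i .$$

Without its last term, this expression is affine in $\gamma_i\in[0,\theta]$. At $\gamma_i=0$ it equals $s+t-W\le W$. At $\gamma_i=\theta$ it equals $t\theta+(t-W)(1-\bar m)$, which is at most $W$ because $W\ge w(\bar m)$. The average payoff is therefore at most

$$W+\frac tn\sum_i\langle e_i\rangle. \tag{B1}$$

With $\omega=\theta/(2-\theta)$, the identity $s+(1-s)\theta=t\theta$ gives

$$w(\theta)=\omega+(1-\omega)\frac{s+t}2>\frac{s+t}2. \tag{B2}$$

The first choice in eq. (B1) thus bounds every response equilibrium, and in particular every correlated equilibrium, by $U_{\rm corr}$. This value is attained by recommending universal cooperation with probability $\omega$ and each alternating pattern with probability $(1-\omega)/2$. Indeed, a cooperator then has $\gamma_i=\theta$ and a defector has $\gamma_i=1$. Since $w$ is strictly decreasing, $U_1<U_{\rm corr}$.

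For the second choice, regard the ring as a necklace whose beads are single links. For an Ising device, eq. (A1) gives $n^{-1}\sum_i\langle|\eta_i|\rangle\le\sqrt{2^k/(8n)}$. Inserting this in eq. (B1) proves eq. (3).

### 2. One spin per player

Alternating play is a Nash equilibrium, so $(s+t)/2$ is attained by ignoring the device. To approach $w(\sqrt\theta)$, fix $0<m<\sqrt\theta$ and take $p(a)\propto\prod_iQ_{a_ia_{i+1}}$ with

$$Q_{CC}=m,\qquad Q_{CD}=1-m,\qquad Q_{DC}=1,\qquad Q_{DD}=0.$$

The stochastic matrix $Q$ is primitive. As $n\to\infty$, the marginals on three consecutive sites therefore converge to those of its stationary Markov chain. In that chain, $C$ has probability $1/(2-m)$, a cooperator has $\gamma_i=m^2<\theta$, and a defector has $\gamma_i=1$.

Obedience is thus strictly optimal for large $n$. It remains so when $Q_{DD}$ is made positive and sufficiently small, which gives a thermal device. The limiting payoff is $[s+(1-s)m^2+t(1-m)]/(2-m)$, which tends to $w(\sqrt\theta)$ as $m\to\sqrt\theta$. Together with eq. (3), this proves $U(n,1)\to U_1$. Adding independent spins shows that $U(n,k)\ge U(n,1)$.

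### 3. Above the threshold

Let $M=2^{k-1}\ge n$, and number the players from $0$ to $n-1$. One spin of player $i$ is her instruction $a_i$. The others are the binary digits of a height $h_i\in\{0,\dots,M-1\}$. With $\sigma_i=a_i+a_{i+1}-1$ and indices modulo $n$, define

$$H_0=\sum_{i=0}^{n-1}(1-a_i)(1-a_{i+1})+\sum_{i=0}^{n-2}(h_{i+1}-h_i-\sigma_i)^2+\big(h_{n-1}-h_0-(n-1)\sigma_{n-1}\big)^2 .$$

This energy is quadratic in the spins and couples only neighbors. If it vanishes, then every $\sigma_i$ is $0$ or $1$, and $\sum_{i=0}^{n-2}\sigma_i=(n-1)\sigma_{n-1}$. All $\sigma_i$ are then equal. The ground states are consequently the $2M$ alternating patterns with constant height, and the $M-n+1$ states of universal cooperation with $h_i=h_0+i$.

Choose $0<y<\theta/(1-\theta)$ and take

$$p\propto y^{(2/n)\sum_ia_i}\,e^{-\beta H_0}.$$

As $\beta\to\infty$, each cooperative ground state has weight $y$ relative to an alternating one. Every signal $(a_i,h_i)$ occurs in exactly one alternating ground state and in at most one cooperative ground state. In the limit, a cooperator therefore has $\gamma_i\le y/(1+y)<\theta$, and a defector has $\gamma_i=1$. Every signal has positive probability and these incentives are strict, so obedience is an exact equilibrium for all sufficiently large finite $\beta$.

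The limiting probability of universal cooperation is

$$\frac{y(M-n+1)}{y(M-n+1)+2M}\ge\Big(1-\frac nM\Big)\frac y{y+2}.$$

As $y\to\theta/(1-\theta)$, the last fraction tends to $\omega$. By eq. (B2), the loss relative to $U_{\rm corr}$ is at most $(n/M)\,\omega\,[1-(s+t)/2]\le n/2^k$. This completes the proof of Result 1.

## Appendix C: Ising Model on a General Network

### 1. Rigid colorings

Let $\Gamma$ be a vector space over a prime field. We call a coloring $c$ of the vertices of a connected graph by elements of $\Gamma$ *rigid* if neighbors have different colors and the following holds. Whenever a function $h$ from the vertices to $\Gamma$ satisfies

$$h(j)-h(i)=\sigma_{ij}\,[c(j)-c(i)],\qquad\sigma_{ij}\in\{0,1\}, \tag{C1}$$

on every link, all the slopes $\sigma_{ij}$ are equal. In that case $h=g+\sigma c$ for constants $g\in\Gamma$ and $\sigma\in\{0,1\}$.

Choose a prime $M$ with $L\le M\le2L$. Appendix D shows that a 2-connected $G$ has a rigid coloring in $\Gamma=\mathbb F_M^r$, with $r$ depending only on $\Delta$. We now derive the upper bound in eq. (5) from this fact.

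Given any distribution $P$ of actions, we construct an Ising device in which the first spin of player $i$ is an instruction $a_i$, and such that:

1. The instructions have the same marginal as $P$ on every $N[i]$.
2. For every $i$, the signal $x_i$ is independent of the other instructions given $a_i$.

If $P$ is a correlated equilibrium of a local game, these properties make obedience a response equilibrium with the same payoffs. Both properties survive limits, and the set of Ising devices with a given $k$ is compact. We may therefore assume that $P$ has full support.

Following Ref. [4], we replace $P$ by the distribution of maximum entropy with the same marginals on the sets $N[i]$. This distribution is strictly positive, because a positive feasible distribution exists. Lagrange multipliers then show that it is proportional to $\prod_i\psi_i(z_i)$ with all $\psi_i>0$. Here $z_i\in\{0,1\}^{\Delta+1}$ lists the actions in $N[i]$ in a fixed order, padded with zeros.

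### 2. Hiding the neighborhoods

We use a variant of Shamir's secret sharing [10]. Independently of the actions, and independently for each $\nu=1,\dots,\Delta+1$, draw a uniform bit $\sigma^\nu$ and a uniform $g^\nu\in\Gamma$. For each link, also draw independently a uniform pair of bits subject to $\xi^\nu_{ij}\oplus\xi^\nu_{ji}=\sigma^\nu$. The *primary spins* of player $i$ encode

$$a_i,\qquad y_i=z_i\oplus\sigma,\qquad h_i^\nu=g^\nu+\sigma^\nu c(i),\qquad\xi^\nu_{ij}\ \text{ for her neighbors }j. \tag{C2}$$

Given all the actions, $y_i$ is uniform. Given also $\sigma$, her heights $h_i^\nu$ and shares $\xi_{ij}^\nu$ are jointly uniform. Properties 1 and 2 therefore hold.

The configurations in eq. (C2) are exactly those that satisfy two conditions on each link:

(a) For every $\nu$, we have $h_j^\nu-h_i^\nu=(\xi_{ij}^\nu\oplus\xi_{ji}^\nu)[c(j)-c(i)]$.

(b) The word $y_i\oplus\xi_{ij}\oplus\xi_{ji}$ has $a_i$ and $a_j$ in their assigned places and zeros in its padding. The same holds with $i$ and $j$ exchanged.

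Indeed, by rigidity, (a) forces $\xi_{ij}\oplus\xi_{ji}$ to be the same word $\sigma$ on every link, and gives the heights their required form. Then (b) forces $y_i\oplus\sigma=z_i$.

Every action profile has the same number of such configurations. Hence the desired distribution is obtained by giving them the weight $e^{-H_1}$, where

$$H_1=-\sum_i\ln\psi_i\big(y_i\oplus\xi_{i\,j(i)}\oplus\xi_{j(i)\,i}\big).$$

Here $j(i)$ is a fixed neighbor of $i$, and $\psi_i$ ignores the padding.

### 3. Reduction to pair couplings

We give each player further *derived spins*, which are the gates of a Boolean circuit applied to her own primary spins. They reveal nothing new to her. Each gate is enforced by a nonnegative quadratic energy that vanishes exactly when the gate is correct [5]:

$$xx'-2xz-2x'z+3z\quad\text{for }z=xx',\qquad\qquad(x+z-1)^2\quad\text{for }z=1-x .$$

One derived spin flags any binary word that fails to encode an element of $\Gamma$, and we add this spin to the energy.

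Next we include the indicator of every possible value of $(a_i,y_i,\xi_{ij})$, which takes $O_\Delta(1)$ gates per player. Any function of these variables at the two ends of a link is a bilinear form in their indicators. This expresses $H_1$ by pair couplings. It also gives a nonnegative penalty for violating (b).

For (a), orient the link, fix $\nu$, and put $d=c(j)-c(i)$. For $e,e'\in\{0,1\}$, let $A_\mu^{ee'}$ be the $\mu$-th binary digit of $h_i^\nu+(e\oplus e')d$, and let $A'_\mu$ be that of $h_j^\nu$. We use the penalty

$$\sum_{e,e',\mu}\mathbf 1[\xi_{ij}^\nu=e]\,\mathbf 1[\xi_{ji}^\nu=e']\,\Big[A_\mu^{ee'}(1-A'_\mu)+(1-A_\mu^{ee'})A'_\mu\Big].$$

Each product splits into a Boolean function of the primary spins of $i$ times one of those of $j$. We make both factors derived spins, so the penalty is a sum of pair couplings with nonnegative coefficients. Addition of a constant modulo $M$ and comparison with $M$ take $O(\log M)$ gates. In total, each player holds $O_\Delta(\log M)=O_\Delta(\log L)$ spins.

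Let $H_0\ge0$ be the sum of all penalties. It vanishes exactly on the configurations of eq. (C2) with correct derived spins. As $\beta\to\infty$, the thermal devices $p\propto e^{-\beta H_0-H_1}$ converge to the required device.

## Appendix D: Construction of a Rigid Coloring

We use the following fact, proved in Appendix E. A vertex set is *independent* if it contains no link, and *non-separating* if deleting it leaves a connected graph.

*The vertices of a simple 3-connected graph with degrees at most $\Delta$ can be partitioned into at most $6\Delta^3(\Delta+1)$ independent non-separating sets.*

We also use Tutte's decomposition theorem [11]. Every 2-connected graph is assembled from *parts* arranged in a tree. Each part is a cycle, a simple 3-connected graph, or a bond, meaning two vertices with at least three parallel links. No two cycles are adjacent in the tree. Adjacent parts share one *virtual* link, and the graph is recovered by gluing along the virtual links and deleting them. The real links on the two sides of a virtual link form connected subgraphs whose common vertices are exactly its two ends.

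It follows that every part has degrees at most $\Delta$. Moreover, a cycle part defines a necklace of the same length, so this length is at most $L$.

### 1. Cycles

Color consecutive vertices of a cycle of length $m\le M$ by $0,1,\dots,m-1\in\mathbb F_M$. Summing eq. (C1) around the cycle gives

$$\sigma_1+\dots+\sigma_{m-1}\equiv(m-1)\sigma_m\pmod M. \tag{D1}$$

Both sides lie between $0$ and $m-1<M$. They are therefore equal as integers, and all slopes agree. This settles the case in which $G$ is a cycle.

### 2. A single part

Otherwise, root the tree at a part that is not a cycle, and let $T$ be any part that is not a cycle. Delete its virtual link $ab$ to its parent, if there is one, and call the result $T^-$. In $T^-$, replace each virtual link shared with a child cycle by the rest of that cycle. This gives a subdivision $T^\circ$ of $T^-$, in which each link has become a path of length less than $L$. We construct a rigid coloring of $T^\circ$ with $c(a)\ne c(b)$.

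First we partition the vertices of $T$ into at most $12\Delta^3(\Delta+1)$ classes that are independent in $T$ and non-separating in $T^-$. For a bond, we take the two singletons. For a 3-connected part, we start from the partition quoted above. For each class $A$, the graph $T^--A$ has at most two components. If it has two, some $v\in A$ is adjacent to both, because $T^-$ is connected and $A$ is independent. We then split $A$ into $A\setminus\{v\}$ and $\{v\}$. The first set is non-separating by the choice of $v$. The second is non-separating because $T-v$ is 2-connected and so has no bridge.

The coloring has two kinds of coordinates.

*One coordinate for each class $A$.* Let $c$ be $1$ on $A$ and $0$ on all other vertices of $T^\circ$. The graph $T^\circ-A$ is connected, so eq. (C1) makes this coordinate of $h$ constant there. At each $v\in A$, all incident links must then have the same slope.

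*One coordinate for each class $A$ and each $l\le\Delta$.* Number the links of $T^-$ at each vertex. Let $F$ consist of the $l$-th link at each vertex of $A$, where it exists. Every vertex of $T^-$ has degree at least two, so $T^--F$ is connected. On each path of length $m$ that replaces a link of $F$, give the interior vertices the values $1,\dots,m-1$ in order. Set $c=0$ everywhere else. This coordinate of $h$ is then constant on the vertices of $T$. Eq. (D1) applies to each of these paths, so all its links have the same slope.

Every vertex of $T$ belongs to a class, and every link of $T^-$ belongs to one of the sets $F$. Hence any two links of $T^\circ$ that meet have the same slope, and by connectivity all slopes agree. The same coordinates distinguish any two neighbors. They also distinguish $a$ from $b$, which lie in different classes. The coloring is therefore rigid. Padding with zeros, we can use $r=12\Delta^3(\Delta+1)^2$ coordinates for every part.

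### 3. Gluing the parts

Let $G_T$ consist of the real links in $T$ and its descendants. We show by induction from the leaves that $G_T$ has a rigid coloring in $\Gamma$, with $c(a)\neq c(b)$ if $T$ has a parent.

The graph $G_T$ is obtained from $T^\circ$ by replacing each remaining virtual link $a'b'$ by a graph $G_{T'}$, where $T'$ is not a cycle. By induction, $G_{T'}$ has a rigid coloring that distinguishes $a'$ from $b'$. Affine bijections of $\Gamma$ preserve rigidity and can send any two distinct points to any other two. We can thus make this coloring agree with that of $T^\circ$ at $a'$ and $b'$.

Now let $h$ satisfy eq. (C1) on $G_T$. On each $G_{T'}$ its slope is a constant $\sigma'$, so $h(b')-h(a')=\sigma'[c(b')-c(a')]$. Therefore $h$ also satisfies eq. (C1) on $T^\circ$, with slope $\sigma'$ on the link $a'b'$. The rigidity of the coloring of $T^\circ$ makes all slopes equal. At the root, this gives a rigid coloring of $G$.

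## Appendix E: Non-Separating Sets in 3-Connected Networks

Let $T$ be a simple 3-connected graph with degrees at most $\Delta$. Greedy coloring partitions its vertices into $\Delta+1$ independent sets. It suffices to partition each independent set $S$ into at most $6\Delta^3$ non-separating sets.

### 1. One large set

*Every nonempty $U\subseteq S$ contains a non-separating set of size at least $|U|/(3\Delta^2)$.*

Put $N=|U|$. If $N<\Delta^2$, a single vertex suffices, so assume $N\ge\Delta^2$. For $A\subseteq U$, let $\phi(A)+1$ be the number of components of $T-A$, and let $m_v\ge1$ be the number of these adjacent to $v\in A$. Then $\phi(A\setminus\{v\})=\phi(A)-(m_v-1)$.

Suppose that $\phi(A)>0$. The vertices with $m_v\ge2$ that are adjacent to a given component separate it from the other components, because $A$ is independent. By 3-connectivity there are at least three of them. Hence

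$$3\phi(A)\le\sum_{v:\,m_v\ge2}m_v\le2\sum_{v\in A}(m_v-1).$$

In particular, $\phi(U)\le\Delta N/3$. Furthermore, some $v\in A$ satisfies

$$\phi(A\setminus\{v\})\le\Big(1-\frac3{2|A|}\Big)\phi(A)\le\Big(1-\frac1{|A|}\Big)^{3/2}\phi(A).$$

If $\phi(A)=0$, the bound between the two outer expressions holds for every $v$.

Starting from $U$, we remove such vertices until $j=\lfloor N/\Delta^2\rfloor$ remain. At that point $\phi\le(\Delta N/3)(j/N)^{3/2}\le j/3$. Removing at most $j/3$ further vertices, each with $m_v\ge2$, brings $\phi$ to zero. At least $2j/3\ge N/(3\Delta^2)$ vertices are left.

### 2. A linear formulation

Let $\mathcal W$ be the space of $\mathbb F_2$-valued vectors on the links, modulo the subspace of cuts. Let $\mathcal W_v$ be the image of the vectors supported on the links at $v$, so that $\dim\mathcal W_v\le\Delta$.

*A set $A\subseteq S$ is non-separating if and only if the sum of the $\mathcal W_v$ over $v\in A$ is direct.*

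Suppose that $T-A$ is connected, and that a sum of vectors $z_v$, each supported at $v\in A$, is a cut. One side of this cut lies inside $A$. Each $z_v$ is then zero or the whole star at $v$, and so vanishes in $\mathcal W$.

Conversely, suppose that $T-A$ is disconnected. The cut around one of its components $X$ is such a sum. Some $v\in A$ is adjacent to both $X$ and another component, so its term $z_v$ is a nonempty proper subset of its star. Since $T-v$ is connected, $z_v$ is not a cut, and the sum is not direct.

Now take the direct sum of $6\Delta^3$ copies of $\mathcal W$, and call the copies of $\mathcal W_v$ the *options* of $v$. We seek one option for each $v\in S$ such that their sum is direct. Grouping the vertices by the copy they use then gives the desired partition.

By the first subsection, every nonempty $U\subseteq S$ has at least $2\Delta|U|$ options whose sum is direct. A subspace that meets all of them nontrivially has dimension at least $2\Delta|U|$. Consequently:

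$(\ast)$ *Every subspace of dimension less than $2\Delta|U|$ meets some option of some vertex of $U$ only in zero.*

### 3. Choosing the options

We adapt Haxell's augmentation argument [12] to subspaces. Call a choice of options *valid* if their sum is direct. Suppose that $S$ has no valid choice, take a minimal subset $S'$ without one, and fix $v_0\in S'$.

For a valid choice $I$ on $S'\setminus\{v_0\}$, write $[I]=\bigoplus_vI(v)$. For a sequence of options $y_1,\dots,y_m$, put

$$Y_j=y_1+\dots+y_j,\qquad d_j=\dim(Y_j\cap[I]).$$

Let $R_j$ be the set of $v$ for which some vector of $Y_j\cap[I]$ has a nonzero component in $I(v)$, and put $Z_j=Y_j+\sum_{v\in R_j}I(v)$. We start from $Y_0=Z_0=0$ and $R_0=\emptyset$. The sets $R_j$ are nested.

Call the pair $(I,y)$ *admissible* if:

- for every $j\le m$, the subspace $y_j$ is an option of a vertex in $R_{j-1}\cup\{v_0\}$, and $y_j\cap Z_{j-1}=0$;
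- $R_j\ne R_{j-1}$ for every $j<m$.

Admissible pairs exist, since $m=0$ is allowed, and there are finitely many. Choose one for which $(d_1,\dots,d_m,\infty)$ is lexicographically least.

If $m=0$ or $R_m\ne R_{m-1}$, then $m\le|R_m|$ and $\dim Z_m\le2\Delta|R_m|$. Applying $(\ast)$ to $R_m\cup\{v_0\}$ extends the sequence, which contradicts minimality. Hence $m\ge1$ and $R_m=R_{m-1}$. It follows that

$$y_m\cap(Y_{m-1}+[I])=0. \tag{E1}$$

To see this, write a vector of the intersection as $y'+z$ with $y'\in Y_{m-1}$ and $z\in[I]$. Then $z\in Y_m\cap[I]$, so $z$ has components only in $R_m=R_{m-1}$. The vector thus lies in $y_m\cap Z_{m-1}=0$.

If $y_m$ is an option of $v_0$, eq. (E1) extends $I$ to $S'$, a contradiction. Otherwise it is an option of some $v\in R_l\setminus R_{l-1}$ with $l<m$. Replace $I(v)$ by $y_m$. By eq. (E1), the new choice $I'$ is valid, and

$$Y_j\cap[I']=Y_j\cap\bigoplus_{u\ne v}I(u)\qquad\text{for }j<m .$$

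For $j<l$ this intersection is unchanged, and so are $R_j$ and $Z_j$. For $j=l$ it is strictly smaller. The pair $(I',y_1,\dots,y_l)$ is therefore admissible and lexicographically smaller, which is again a contradiction. This proves the partition statement and completes the proof of Result 2.
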